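\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[english]{babel}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\R}{\mathbb R}

\title{A short proof of the limit convergence rate of the Perron iteration
for close-to-critical Markovian Binary Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meini and Poloni found the limit of the local convergence rate of their Perron
iteration along an analytic family of irreducible supercritical Markovian
Binary Trees tending to an irreducible critical one. We give a short proof of
their theorem, valid also for continuous families. The iteration map is smooth
across the critical problem, and there its Jacobian has rank at most one and
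can be read off from the eigenvalue equation. The argument needs neither
formulas for the derivatives of eigenvectors nor generalized inverses.
\end{abstract}

\section{Introduction}
The extinction probability of a Markovian Binary Tree (MBT) is the minimal
nonnegative solution $x^\ast\in\R^n$ of the quadratic vector equation
\begin{equation}\label{eq:qve}
x=a+b(x,x),\qquad b(x,z):=B(x\otimes z).
\end{equation}
Here $a\in\R^n$ and $B\in\R^{n\times n^2}$ are nonnegative, and the vector $e$
of all ones solves the equation. MBTs are multitype branching processes in
which an individual either dies or splits in two; see \cite{BKT,HLR} for the
model and \cite[Section~V.3]{AN} for the general theory. Their behavior is
governed by the spectral radius of
\[
R=b(e,\cdot)+b(\cdot,e).
\]
We speak of a supercritical MBT when $\rho(R)>1$, and of a critical one when
$\rho(R)=1$.

The classical methods for computing $x^\ast$, namely the functional iterations
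of \cite{BKT,HLR} and Newton's method \cite{HLRnewton}, lose speed as $\rho(R)$
decreases to $1$. For irreducible $R$, Meini and Poloni \cite{MP} introduced an
iteration $y_{k+1}=F(y_k)$ for $y^\ast=e-x^\ast$ which, suitably normalized,
has the opposite behavior. Their main result \cite[Theorem~4]{MP} gives the
limit of the spectral radius of the Jacobian $JF_{y^\ast}$ along an analytic
family of MBTs approaching an irreducible critical one, and identifies a
normalization for which this limit is zero.

The proof in \cite{MP} has three stages. A formula of Meyer and Stewart
\cite{MS} for the derivative of an eigenvector is first adapted to the
Moore--Penrose pseudoinverse. It is then used to write $JF_{y^\ast}$ as a
product of four matrices. One factor has a denominator that vanishes in the
limit, so in the last stage the factors are permuted cyclically and rescaled,
and the limit of the pseudoinverse is taken. Bini, Meini and Poloni \cite{BMP}
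recall these results and use them to study a Newton variant. For a related
iteration in multilinear PageRank, where the normalization is linear, a
Jacobian formula without pseudoinverses is given in \cite[Lemma~7]{MPpr}. We
know of no other proof of the limit theorem.

Our proof takes the limit first and differentiates afterwards. The closed form
of the normalization factor, given in \cite[Section~4]{MP}, shows that $F$ has
no singularity at the critical problem. Hence it is enough to find the Jacobian
of the critical map at the origin. That map has the form $y\mapsto K(y)y$, with
$K(y)$ continuous and of rank at most one, so its Jacobian is $K(0)$ and the
required limit is the modulus of a trace. The tools are classical. In
particular, dividing out a trivial solution and projecting on a left
eigenvector are familiar from bifurcation at a simple eigenvalue \cite{CR}.
What we add is the observation that they can be applied to the iteration map
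itself, so that $JF_{y^\ast}$ never has to be computed for a supercritical
problem.

Section~\ref{assume} lists the assumptions and the standard facts that we need,
and Section~\ref{perron} recalls the iteration. The theorem is proved in
Section~\ref{sec:limit}; the rest of Section~\ref{sec:con} contains two
complements on which the proof does not depend. Section~\ref{conclude} has some
final comments.

\section{Assumptions on the problem}\label{assume}
Inequalities between vectors are componentwise, and $\norm{\cdot}$ is the
infinity norm. We consider MBTs with $R$ irreducible and $\rho(R)\ge1$. In the
supercritical case we assume, as in \cite[Section~2]{MP}, that $0<x^\ast<e$.
Since $R\ne0$, the nonnegative matrix $B$ is nonzero, and therefore
\begin{equation}\label{eq:pos}
w^Tb(u,u)>0\qquad\text{whenever $w>0$ and $u>0$.}
\end{equation}

We use the Perron--Frobenius theorem \cite{varga} in the following form. If
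$M_0$ is nonnegative and irreducible, then $\rho(M_0)$ is a simple eigenvalue,
with right and left eigenvectors $p>0$ and $v>0$, the \emph{Perron vectors};
every positive eigenvector of $M_0$ is a multiple of $p$.

We also use the smooth dependence of a simple eigenpair on the matrix. If
$v^Tp=1$, there are smooth functions $\lambda(M)$ and $u(M)>0$, defined for $M$
in a neighborhood of $M_0$ in $\R^{n\times n}$, such that
\begin{equation}\label{eq:eig}
Mu(M)=\lambda(M)u(M),\qquad v^Tu(M)=1,\qquad u(M_0)=p.
\end{equation}
This is the implicit function theorem, since the linearization
$(h,\mu)\mapsto(M_0h-\rho(M_0)h-\mu p,\;v^Th)$ is injective. Being positive,
$u(M)$ is a Perron vector of $M$ whenever $M$ is nonnegative and irreducible.

\section{The Perron iteration}\label{perron}
This section follows \cite[Sections~3 and~4]{MP}. The substitution $x=e-y$
turns \eqref{eq:qve} into the \emph{optimistic equation}
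\begin{equation}\label{eq:opt}
y=Ry-b(y,y),
\end{equation}
that is, $y=H_yy$ with
\[
H_y=R-b(y,\cdot)=b(\cdot,e)+b(e-y,\cdot).
\]
For every $y<e$, the matrix $H_y$ is nonnegative and has the same zero pattern
as $R$, so it is irreducible.

Fix a normalization vector $w>0$. One step of the iteration takes a Perron
vector $u$ of $H_y$ and looks for a multiple $z=\alpha u$ such that
\begin{equation}\label{eq:nor}
w^T\bigl(z-Rz+b(z,z)\bigr)=0.
\end{equation}
This is a quadratic equation in $\alpha$. Dividing it by $\alpha$ removes the
trivial root and gives the iteration map
\begin{equation}\label{eq:F}
F(y)=\frac{w^T(R-I)u}{w^Tb(u,u)}\,u,\qquad \text{$u$ a Perron vector of $H_y$.}
\end{equation}
The right-hand side does not depend on the scaling of $u$. By \eqref{eq:pos}
and \eqref{eq:eig}, it defines a smooth map on the open set $\{y<e\}$. This is
true for critical MBTs as well, and we allow the numerator to vanish. We write
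$JF_y$ for the Jacobian of $F$ at $y$.

In the supercritical case, $y^\ast=e-x^\ast$ is a positive solution of
\eqref{eq:opt}, hence a Perron vector of $H_{y^\ast}$ with eigenvalue $1$.
Taking $u=y^\ast$ in \eqref{eq:F} shows that $F(y^\ast)=y^\ast$. The local
convergence rate of the Perron iteration $y_{k+1}=F(y_k)$ is measured by
$\rho(JF_{y^\ast})$.

\section{Convergence analysis near the critical case}\label{sec:con}

\subsection{Limit of the convergence rate}\label{sec:limit}
For a family of MBTs, a subscript $t$ marks the quantities that belong to the
parameter value $t$; thus $JF_{y,t}$ is the Jacobian of $F_t$ at $y$. Theorem~4
of \cite{MP} is the statement on the spectral radius below, for analytic $b_t$
and constant $w_t$.

\begin{theorem}\label{thm:main}
Let $b_t$, $t\in[0,1]$, be a family of MBTs satisfying the assumptions of
Section~\ref{assume}, supercritical for $t<1$ and critical for $t=1$. Suppose
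that $b_t$ and the normalization vector $w_t>0$ are continuous in $t$. Set
$w=w_1$, and let $p$ and $v$ be right and left Perron vectors of $R_1$. Then,
as $t\to1$, the matrix $JF_{y_t^\ast,t}$ tends to a matrix of rank at most one,
and
\begin{equation}\label{eq:limit}
\lim_{t\to1}\rho(JF_{y_t^\ast,t})
=\abs{1-\frac{v^Tb_1(p,p)}{w^Tb_1(p,p)}\,\frac{w^Tp}{v^Tp}}.
\end{equation}
In particular, the limit is $0$ when $w$ is a multiple of $v$.
\end{theorem}

\begin{proof}
Scale $v$ so that $v^Tp=1$, and let $u(M)$ be as in \eqref{eq:eig} with
$M_0=R_1$.

\emph{Step 1: $y_t^\ast\to0$.} The vectors $y_t^\ast$ lie between $0$ and $e$,
so it suffices to show that every limit point $z\ge0$, as $t\to1$, is zero. By
\eqref{eq:opt}, $z=R_1z-b_1(z,z)$. Multiplying by $v^T>0$ gives
$v^Tb_1(z,z)=0$, hence $b_1(z,z)=0$ and $z=R_1z$. So $z$ is a multiple of $p$,
and \eqref{eq:pos} forces $z=0$.

\emph{Step 2: reduction to $t=1$.} With $u=u(H_y)$, the right-hand side of
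\eqref{eq:F} is a smooth function of $(B,w,y)$ near $(B_1,w_1,0)$, because at
that point $H_y=R_1$ and the denominator equals $w^Tb_1(p,p)>0$. Its Jacobian
with respect to $y$ is therefore continuous in $(B,w,y)$, and Step~1 yields
\[
JF_{y_t^\ast,t}\to JF_{0,1}.
\]

\emph{Step 3: the critical map.} Let $t=1$, let $y$ be close to $0$, and set
$u=u(H_y)$. The equation $H_yu=\lambda u$ reads
\[
(R_1-I)u=b_1(y,u)+(\lambda-1)u.
\]
Multiplying by $v^T$ gives $\lambda-1=-v^Tb_1(y,u)$, so that
$(R_1-I)u=(I-uv^T)b_1(y,u)$. Substituting this in \eqref{eq:F}, we find
\[
F_1(y)=K(y)\,y,\qquad
K(y):=\frac{u\,w^T(I-uv^T)\,b_1(\cdot,u)}{w^Tb_1(u,u)}.
\]
Since $K$ is continuous, $F_1(y)=K(0)y+o(\norm{y})$, that is, $JF_{0,1}=K(0)$.
This matrix has rank at most one, so its spectral radius is the modulus of its
trace. As $u=p$ at $y=0$, the trace is
\[
\frac{w^T(I-pv^T)\,b_1(p,p)}{w^Tb_1(p,p)}
=1-\frac{v^Tb_1(p,p)}{w^Tb_1(p,p)}\,w^Tp .
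\]
Now \eqref{eq:limit} follows from Step~2 and the continuity of the spectral
radius. If $w$ is a multiple of $v$, then $w^T(I-pv^T)=0$ and $K(0)=0$.
\end{proof}

\subsection{Convergence from the null vector}
The algorithm proposed in \cite{MP} starts from $y_0=0$ and normalizes with the
left Perron vector of the current matrix $R$. With this choice, $F$ contains
the small factor $\rho(R)-1$; a similar factor is explicit in the PageRank
iteration \cite[Equation~(9)]{MPpr}. This gives a neighborhood of convergence
that does not shrink as $t\to1$.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, let $w_t$ be the left Perron vector
of $R_t$ with $w_t^Te=1$, and set $\varepsilon_t=\rho(R_t)-1$. There are $C>0$
and $r,t_0\in(0,1)$ such that, for $t_0\le t<1$ and $\norm{y_0}\le r$, the
Perron iteration is well defined, $C\varepsilon_t<1$, and
\[
\norm{y_k-y_t^\ast}\le(C\varepsilon_t)^k\norm{y_0-y_t^\ast},
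\qquad k=0,1,2,\dots
\]
\end{corollary}

\begin{proof}
The vector $w_t$ is continuous in $t$, by \eqref{eq:eig} applied to $R_t^T$.
Since $w_t^T(R_t-I)=\varepsilon_tw_t^T$, we have
\[
F_t(y)=\varepsilon_tG_t(y),\qquad G_t(y)=\frac{w_t^Tu}{w_t^Tb_t(u,u)}\,u .
\]
As in Step~2, the last expression is smooth in $(B,w,y)$ near $(B_1,w_1,0)$.
Hence $G_t$ and its Jacobian are bounded in norm by a constant $C$ on a ball
$\norm{y}\le r<1$, for all $t$ close to $1$. Choose $t_0$ so that, in addition,
$C\varepsilon_t\le r$ and $\norm{y_t^\ast}\le r$ for $t_0\le t<1$. Then $F_t$
maps the ball into itself, fixes $y_t^\ast$, and has Lipschitz constant at most
$C\varepsilon_t$.
\end{proof}

\subsection{The explicit form of the Jacobian}
In \cite{MP}, the Jacobian at the solution of a supercritical problem is
presented as the product
\begin{equation}\label{eq:product}
PA^\dagger Q\,b(\cdot,y^\ast),\qquad
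P=I-\frac{y^\ast\sigma^T}{w^Tb(y^\ast,y^\ast)},\qquad
Q=I-\frac{y^\ast v^{\ast T}}{v^{\ast T}y^\ast},
\end{equation}
where $A=H_{y^\ast}-I$, the symbol $\dagger$ denotes the Moore--Penrose
pseudoinverse, $v^\ast$ is a left Perron vector of $H_{y^\ast}$, and
$\sigma^T=w^T(I-b(x^\ast,\cdot)-b(\cdot,x^\ast))$. We did not need this
formula. For a reader who takes it as the definition, we check that it equals
$J=JF_{y^\ast}$, so that Theorem~\ref{thm:main} applies to it literally.

Differentiating $H_yF(y)=\rho(H_y)F(y)$ at $y^\ast$ shows that the columns of
$AJ-b(\cdot,y^\ast)$ are multiples of $y^\ast$. Since $QA=A$ and $Qy^\ast=0$,
we get $AJ=Q\,b(\cdot,y^\ast)$. Differentiating \eqref{eq:nor} with $z=F(y)$
gives $\sigma^TJ=0$, so $PJ=J$. Finally, \eqref{eq:opt} implies
$\sigma^Ty^\ast=w^Tb(y^\ast,y^\ast)$, so $P$ annihilates
$\ker A=\operatorname{span}(y^\ast)$ and $P=PA^\dagger A$. Hence
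$J=PA^\dagger AJ$, which is \eqref{eq:product}.

\section{Conclusions and open issues}\label{conclude}
The limit found by Meini and Poloni is the spectral radius of the Jacobian of
the critical iteration map at the origin. Computing it there takes one
multiplication by a left Perron vector. The same argument shows that the whole
Jacobian converges, that continuity in $t$ is enough, and that the
normalization vector may vary continuously with the problem.

Our analysis concerns a neighborhood of an irreducible critical MBT, and the
constants in Corollary~\ref{cor} are not explicit. Some restriction on the
distance from criticality is to be expected, since \cite[Section~6]{MP} reports
strongly supercritical examples on which the iteration fails to converge.
Computable values for these constants would tell in advance when the method can
be used safely.

\end{document}
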